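# The price of greed in tree-based ranking

Claude

*Autonomous unpublished manuscript*

***Abstract*—A ranking tree is grown one split at a time, and no split is ever revised. This paper asks how many leaves such a tree needs to reach the AUC of the best scoring function with $N$ values. For the splitting rule of TREERANK, applied best-first with the distribution known, the answer is exactly $2N-2$. That many leaves suffice for every distribution. With one leaf fewer, the AUC deficit can exceed the optimal one by an arbitrary factor. The proof rests on an exchange inequality that tolerates inexact splits, and it yields an oracle inequality with leading constant one for trees learned from data. The same count holds for every segmentation cost satisfying the quadrangle inequality. In that generality, no hierarchical method improves on the factor two.**

***Index Terms*—Bipartite Ranking, AUC Criterion, Greedy Algorithm, Instance Optimality, Oracle Inequality, Quadrangle Inequality.**

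## I. INTRODUCTION

In bipartite ranking, instances must be ordered so that those with a positive label tend to come first, and performance is measured by the ROC curve or the area under it (AUC). Credit rating and medical triage add a constraint: only a few distinct ranks may be used. The TREERANK method of Clémençon and Vayatis [1] produces rankings of this kind by recursive partitioning. Each split inserts the knot of the optimal ROC curve that adds the most area between two existing knots. Later work has developed richer splits and pruning [2], a non-recursive alternative [3], and minimax rates for plug-in rules [4].

For smooth and strictly curved ROC curves, [1, Prop. 15] bounds the AUC deficit with $N$ leaves by $O(N^{-2})$. A uniform grid has the same rate, and the authors suggest that their adaptive knots may improve the constant. This invites a comparison with the best possible knots. The best $N$-level ranking can relocate all its knots when $N$ changes, while a tree must keep the ones it has. *How many leaves does the greedy tree need to catch up with it?*

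The closest results come from other fields. The insertion rule is known as the chord algorithm, and its worst-case rate was studied by Rote [5]. Daskalakis, Diakonikolas and Yannakakis [6] compared it with the optimum on each individual curve. To reach Hausdorff error $\epsilon$, it can exceed the optimal number of points by a factor of order $\log(1/\epsilon)/\log\log(1/\epsilon)$. For area, the gain is submodular in the set of knots. The argument of [7] therefore shows that $m$ greedy knots collect a fraction $1-e^{-m/k}$ of the gain of the best $k$ knots, a guarantee that never reaches the optimum. The doubling technique of incremental clustering [8] does reach it, but takes up to four times as many knots and requires optimal solutions as input. Finally, for covering points by intervals, the greedy algorithm has size ratio 2 [9] and coverage ratio $3/4$ [10]. Our problem is the transposed one of hitting weighted intervals by points. Exact algorithms exist for it [11], but we know of no sharp analysis of the greedy rule.

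We show that $2N-2$ greedy leaves always do at least as well as $N$ optimal levels, and that $2N-3$ leaves do not even come within a constant factor of the optimal deficit. No regularity of the ROC curve is needed. The result extends to trees learned from data, and to criteria such as one-dimensional $k$-means. Over this larger family of criteria, the factor two is unavoidable for any nested sequence of partitions, however it is computed.

Section II fixes the notation, and Section III determines the exact number of leaves. Section IV treats empirical trees. Section V considers other criteria, and Section VI works out an example. The proofs are collected in the Appendices.

## II. RANKING WITH FEW LEVELS

### A. Setup and benchmark

Let $(X,Y)$ take values in $\mathcal X\times\{-1,+1\}$. Write $\mu$ for the law of $X$, $\eta(x)=\mathbb P\{Y=1\mid X=x\}$ and $p=\mathbb P\{Y=1\}\in(0,1)$. As in [1], $\mu$ has no atoms. The law of $\eta(X)$ is unrestricted.

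Let $\alpha$ and $\beta$ be the laws of $X$ given $Y=-1$ and $Y=+1$. With $f=\eta/(p(1-p))$, set
$$\Lambda(A,B)=\beta(A)\alpha(B)-\alpha(A)\beta(B)=\int_A\!\int_B\big(f(x)-f(x')\big)\,\mu(dx')\,\mu(dx).$$
Ties count for one half in the AUC. Hence a scoring function $s$ that takes decreasing values on the cells $A_0,\dots,A_k$ of a partition satisfies
$$2\,\mathrm{AUC}(s)-1=\sum_{i<j}\Lambda(A_i,A_j).\tag{1}$$
The ROC curve and the AUC of $\eta$, both optimal, are denoted by $\mathrm{ROC}^*$ and $\mathrm{AUC}^*$.

**Definition 1** (Benchmark). *$\mathrm{AUC}^*_N$ is the supremum of $\mathrm{AUC}(s)$ over all measurable $s$ with at most $N$ values. For $A\subset\mathcal X$, $\Phi_k(A)$ is the supremum of the right side of (1) over ordered partitions of $A$ into $k+1$ measurable, possibly empty, sets.*

Thus $\Phi_0=0$ and $\Phi_{N-1}(\mathcal X)=2\,\mathrm{AUC}^*_N-1$.

### B. Ranking trees

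A *ranking tree* $T$ is a finite binary tree of measurable sets with root $\mathcal X$. Each internal node $A$ is the disjoint union of its left child $L$ and its right child $R$, and the leaves are ranked from left to right. The *gain* and the *defect* of the split of $A$ are
$$w(A)=\Lambda(L,R),\qquad \varepsilon(A)=\Phi_1(A)-w(A)\ge 0 .$$
Grouping the pairs of leaves in (1) by their last common ancestor gives
$$2\,\mathrm{AUC}(T)-1=\sum_{A\text{ internal}}w(A).\tag{2}$$
A split is *exact* if its defect is zero. Thresholding $\eta$ at its mean over $A$ is exact (Appendix A), and this is the rule of [1].

**Definition 2** (Greedy trees). *The best-first tree $T_1$ consists of the root. The tree $T_{M+1}$ is obtained from $T_M$ by splitting exactly a leaf $A$ with maximal $\Phi_1(A)$. The balanced tree $T^{(D)}$ is the complete tree of depth $D$ with exact splits. Ties are broken arbitrarily.*

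The tree $T_M$ has $M$ leaves. With splits given by level sets of $\eta$, $(T_M)$ is the one-step approximation sequence of [1, Def. 18], and $T^{(D)}$ is the scheme of [1, Sec. III-D].

## III. GREEDY VERSUS OPTIMAL APPROXIMATION

### A. An exchange inequality

Compare a greedy knot with the $k$ knots of a competitor. If it falls between two of them, it divides the problem into two smaller ones. If it falls to one side of them all, its gain pays for the nearest competing knot, which can be discarded. The possible outcomes are indexed by
$$I_k=\{(i,j): i,j\ge1,\ i+j=k\}\cup\{(k-1,0),\,(0,k-1)\}.$$

**Proposition 3** (Exchange). *For every measurable split of $A$ into $L$ and $R$, and every $k\ge1$,*
$$\Phi_k(A)\le w(A)+4\varepsilon(A)+\max_{(i,j)\in I_k}\{\Phi_i(L)+\Phi_j(R)\}.$$

The children need not be level sets of $\eta$, and the error term does not grow with $k$.

### B. A bound valid for every tree

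A group of $k$ knots can undergo at most $k-1$ divisions and $k$ deletions. This count explains the coefficient $2k-1$ below.

**Proposition 4.** *For every ranking tree, every $k\ge1$ and every $\lambda\ge0$,*
$$\Phi_k(\mathcal X)\le(2k-1)\lambda+\sum_{A\text{ internal}}\big(w(A)+4\varepsilon(A)-\lambda\big)_++2\sum_{A\text{ leaf}}\big(\Phi_1(A)-\lambda\big)_+ .$$

### C. The exact number of leaves

**Theorem 5.** *Let $N\ge2$.*

(i) *For every distribution,*
$$\mathrm{AUC}(T_M)\ge \mathrm{AUC}^*_N\quad\text{whenever } M\ge 2N-2,$$
*and $\mathrm{AUC}(T^{(D)})\ge\mathrm{AUC}^*_N$ whenever $D\ge N-1$.*

(ii) *For every $N\ge3$ and $r>0$, there is a distribution under which both $T=T_{2N-3}$ and $T=T^{(N-2)}$ satisfy*
$$\mathrm{AUC}^*-\mathrm{AUC}(T)>r\,\big(\mathrm{AUC}^*-\mathrm{AUC}^*_N\big).$$

*Remark 1.* (ORDER OF GROWTH.) Growing $T_{2N-2}$ takes at most $4N-7$ split optimizations. Without further knowledge of the distribution, the balanced scheme must be run to depth $N-1$ to offer the same guarantee.

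*Remark 2.* (THE ADAPTIVE CONSTANT.) The deficit of $T_M$ is at most that of the best ranking with $\lfloor M/2\rfloor+1$ levels. Suppose that $\mathrm{ROC}^*$ has a continuous negative second derivative on $[0,1]$. The best $N$-level deficit is then classically asymptotic to $\frac1{12}\big(\int_0^1|\mathrm{ROC}^{*\prime\prime}|^{1/3}\big)^3N^{-2}$, see [12]. Therefore
$$\limsup_{M\to\infty}M^2\big(\mathrm{AUC}^*-\mathrm{AUC}(T_M)\big)\le\frac13\Big(\int_0^1|\mathrm{ROC}^{*\prime\prime}|^{1/3}\Big)^3 .$$
A uniform grid has the constant $\frac1{12}\int_0^1|\mathrm{ROC}^{*\prime\prime}|$, which can be arbitrarily larger. This makes the suggestion in [1] precise for best-first growth.

*Remark 3.* (PRUNING.) Fix $\lambda>0$ and keep splitting exactly every cell with $\Phi_1>2\lambda$. By Proposition 4, the resulting tree $T$, with $|T|$ leaves, satisfies
$$\mathrm{AUC}(T)-\lambda|T|\ \ge\ \sup_{N\ge2}\{\mathrm{AUC}^*_N-2\lambda(N-1)\}.$$
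Pruning by merging siblings, as in [1, Remark 18], thus competes with all scoring functions once their penalty is doubled.

## IV. LEARNING THE TREE FROM DATA

### A. The algorithm

Consider $n$ independent copies of $(X,Y)$, of which $n_+$ are positive and $n_-$ are negative. Let $\hat\alpha$, $\hat\beta$ and $\hat\Lambda$ be the empirical versions of $\alpha$, $\beta$ and $\Lambda$. Splits are drawn from a class $\mathcal C$ that contains $\emptyset$ and has finite VC dimension $V\ge1$. Suprema over $\mathcal C$ are assumed measurable.

> **BEST-FIRST TREERANK** (leaf budget $M$, depth limit $D\ge1$)
>
> 1) **Initialization.** Start from the single leaf $\mathcal X$.
> 2) **Iterations.** While there are fewer than $M$ leaves and some leaf has depth less than $D$:
>    a) Maximize $\hat\Lambda(A\cap C,A\setminus C)$ over $C\in\mathcal C$ and over leaves $A$ of depth less than $D$.
>    b) Give the selected leaf the left child $A\cap C$ and the right child $A\setminus C$.
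> 3) **Output.** Return the ranking tree $\hat T_M$.

The splitting criterion is that of [1], with the candidate sets of [1, Remark 12]. Only the order of the splits differs.

### B. An oracle inequality

The ability of $\mathcal C$ to represent the level sets of $\eta$ is measured by
$$b(\mathcal C)=\sup_{t\in[0,1]}\ \inf_{C\in\mathcal C}\ \frac{1}{p(1-p)}\int_{C\,\triangle\,\{\eta>t\}}|\eta-t|\,d\mu .$$

**Theorem 6.** *Let $\delta\in(0,1)$. Condition on the labels, suppose that $n_+,n_-\ge1$, and put*
$$\Delta=\sqrt{\frac{32\big(DV\log(2n+2)+\log(16/\delta)\big)}{\min(n_+,n_-)}} .$$
*With probability at least $1-\delta$, simultaneously for all $N\ge2$ and $M\ge2N-2$,*
$$\mathrm{AUC}^*-\mathrm{AUC}(\hat T_M)\le\big(\mathrm{AUC}^*-\mathrm{AUC}^*_N\big)+10(D+1)\Delta+(2D+3)\,b(\mathcal C)+2^{-D}.$$

*Remark 4.* (THE REMAINDER.) If $\mathcal C$ contains the level sets of $\eta$, then $b(\mathcal C)=0$. For fixed $p$ and $\delta$, the choice $D=\lceil\log_2n\rceil$ then gives a remainder of order $\sqrt{V/n}\,\log^2n$, whatever the value of $N$. Neither the curvature condition nor the intersection stability of [1, Thm. 23] is needed. For perpendicular splits, $b(\mathcal C)$ is usually not small, and the bound says little.

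## V. BEYOND THE AUC CRITERION

### A. Costs satisfying the quadrangle inequality

A *segmentation* is a partition of $\{1,\dots,n\}$ into consecutive blocks. The block $\{i+1,\dots,j\}$ has a cost $K(i,j)$, with $K(i,i)=0$, and costs add over blocks. The *quadrangle inequality* is
$$K(i,j)+K(i',j')\le K(i,j')+K(i',j)\qquad(i\le i'\le j\le j').\tag{3}$$
The greedy algorithm starts from one block and repeatedly inserts the cut that lowers the cost most.

**Theorem 7.**

(i) *Under (3), for every $N\ge2$, the greedy segmentation with $\min(2N-2,n)$ blocks costs no more than any segmentation with at most $N$ blocks.*

(ii) *For every $\rho<2$ and $N_0$, there is a cost satisfying (3) with the following property. No nested sequence of segmentations $(S_N)_{N\ge N_0}$ is such that each $S_N$ has at most $\rho N$ blocks and costs no more than every segmentation with at most $N$ blocks.*

*Remark 5.* (CLUSTERING AND IMPURITIES.) For sorted real numbers, the within-cluster cost of any Bregman divergence satisfies (3), and optimal clusters are consecutive [13, Sec. 4.1]. In particular, greedy divisive $k$-means on the line, with $2N-2$ clusters, is at least as good as the optimum with $N$ clusters. Applied to values of $\eta$, the squared distance and the Kullback–Leibler divergence give the Gini and entropy impurities.

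### B. The supremum norm

Write $d_\infty(s)=\sup_x\{\mathrm{ROC}^*(x)-\mathrm{ROC}(s,x)\}$. The first greedy step is the same for the AUC and for the supremum norm [1, Prop. 20]. Nevertheless, Theorem 5 has no analogue for $d_\infty$. The following is a simple instance of the phenomenon found in [6].

**Proposition 8.** *For every $D$ and $\delta>0$, there is a distribution under which every tree with exact splits and depth at most $D$ has $d_\infty>1-\delta$, while for each $N$ some $N$-level scoring function has $d_\infty\le1/N$.*

## VI. A LOGISTIC EXAMPLE

The factor two already appears in a standard smooth model. Let the two classes follow logistic laws that differ by a shift $\log\theta>0$, so that
$$\mathrm{ROC}^*(x)=\frac{\theta x}{1+(\theta-1)x}.$$
This curve satisfies the assumptions of [1, Prop. 15].

**Proposition 9.** *In the logistic model:*

(i) *If $N=2^j+1$ with $j\ge1$, the ratio of $\mathrm{AUC}^*-\mathrm{AUC}(T_{2N-3})$ to $\mathrm{AUC}^*-\mathrm{AUC}^*_N$ tends to infinity with $\theta$.*

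(ii) *Fix $0<\rho<1/\log2$ and $N_0$. For large $\theta$, there is no sequence of knots on $\mathrm{ROC}^*$ whose first $M-1$ terms achieve $\mathrm{AUC}^*_N$ whenever $N\ge N_0$ and $M\ge\rho N$.*

## VII. CONCLUSION

Greedy growth of a ranking tree costs a factor of two in the number of ranks: $2N-2$ leaves always match the best $N$ levels, and $2N-3$ may fall far short. The guarantee survives estimation of the splits, up to a remainder that does not depend on $N$. Among hierarchical methods, the factor two is optimal for costs satisfying the quadrangle inequality. For the AUC alone, we have only shown that the best factor achievable by nested knots lies between $1/\log2\approx1.44$ and $2$.

## APPENDIX A - PROPERTIES OF THE FUNCTIONALS $\Phi_k$

Here $f$ may be any bounded measurable function, with $\Lambda$ given by its integral formula. We write $\Phi^f_k$ when the function matters. Set
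$$\Phi_\infty(A)=\int_A\!\int_A\big(f(x)-f(x')\big)_+\,\mu(dx')\,\mu(dx).$$
For $f=\eta/(p(1-p))$, we have $\Phi_\infty(\mathcal X)=2\,\mathrm{AUC}^*-1\le1$. All these quantities vanish on null sets. We say that a *cut* $c\in\mathbb R$ *separates* a pair $u<u'$ if $u\le c<u'$.

**Proposition 10.** *Let $\mu(A)>0$, let $t$ be the mean of $f$ over $A$, and let $(L,R)$ be a split of $A$.*

1) **Defect.** *$\Phi_1(A)=\mu(A)\int_A(f-t)_+\,d\mu$, and*
$$\varepsilon(A)=\mu(A)\Big(\int_L(t-f)_+\,d\mu+\int_R(f-t)_+\,d\mu\Big).$$
2) **Saturation.** *$\Phi_k(A)\le\Phi_\infty(A)\le2\Phi_1(A)$.*
3) **Contraction.** *$\Phi_\infty(L)+\Phi_\infty(R)\le\Phi_\infty(A)-w(A)\le\frac12\Phi_\infty(A)+\varepsilon(A)$.*
4) **Stability.** *$|\Phi^f_k(A)-\Phi^g_k(A)|\le\mu(A)\int_A|f-g|\,d\mu$ for every finite $k$.*
5) **Reduction to cuts.** *Let $f^\downarrow$ be the nonincreasing rearrangement of $f|_A$ on $[0,\mu(A)]$. Give the pairs $u<u'$ the weight density $f^\downarrow(u)-f^\downarrow(u')\ge0$. Then $\Phi_k(A)$ is the largest total weight of pairs that $k$ cuts can separate.*

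*Proof.* Since $\Lambda(L,L)=0$, we have $\Lambda(L,R)=\Lambda(L,A)=\mu(A)\int_L(f-t)\,d\mu$. This gives 1).

The first inequality in 2) is immediate. For the second, integrate $(f(x)-f(x'))_+\le(f(x)-t)_++(t-f(x'))_+$.

For 3), restrict the integral defining $\Phi_\infty(A)$ to $L\times L$, $R\times R$ and $L\times R$. Then use $w(A)=\Phi_1(A)-\varepsilon(A)$ and 2).

For an ordered partition of $A$,
$$\sum_{i<j}\Lambda(A_i,A_j)=\sum_i a_i\int_{A_i}f\,d\mu,\qquad a_i=\sum_{j>i}\mu(A_j)-\sum_{j<i}\mu(A_j).$$
As $|a_i|\le\mu(A)$, this proves 4).

Finally, put $c_i=\sum_{j<i}\mu(A_j)$. The $a_i$ are nonincreasing, so the rearrangement inequality bounds the last sum by $\sum_ia_i\int_{c_i}^{c_{i+1}}f^\downarrow$. This is the weight separated by $c_1,\dots,c_k$. Equality holds when the cells are sorted by the values of $f$. Such partitions exist for any prescribed masses because $\mu$ has no atoms. This proves 5). ∎

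## APPENDIX B - PROOFS

### Proof of Proposition 3

We first treat cuts on a line.

**Lemma 11.** *Fix a finite measure on pairs $u<u'$ of real numbers. For an interval $J$, let $\Psi_k(J)$ be the supremum of the weight of the pairs within $J$ separated by $k$ cuts. For any $c$, put $J^-=J\cap(-\infty,c]$ and $J^+=J\cap(c,\infty)$. Then, for $k\ge1$,*
$$\Psi_k(J)\le\Psi_1(J)+\max_{(i,j)\in I_k}\{\Psi_i(J^-)+\Psi_j(J^+)\}.$$

*Proof.* Take cuts $c_1\le\dots\le c_k$, and let $i$ of them be at most $c$. Consider a pair $u<u'$ within $J$ that one of them separates.

Suppose $0<i<k$. If $c$ does not separate the pair, then either the pair lies in $J^-$ and is separated by one of the first $i$ cuts, or it lies in $J^+$ and is separated by one of the others. The total weight is at most $\Psi_1(J)+\Psi_i(J^-)+\Psi_{k-i}(J^+)$.

Suppose $i=0$. We have $u'>c_1$, so if $c_1$ does not separate the pair, then $u>c_1>c$. In that case the pair lies in $J^+$ and is separated by one of $c_2,\dots,c_k$. The total weight is at most $\Psi_1(J)+\Psi_{k-1}(J^+)$.

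Suppose $i=k$. We have $u\le c_k$, so if $c_k$ does not separate the pair, then $u'\le c_k\le c$. The total weight is at most $\Psi_1(J)+\Psi_{k-1}(J^-)$. ∎

We may assume $\mu(A)>0$. Let $t$ be the mean of $f$ over $A$, and write $\varepsilon=\varepsilon(A)$. Define $g=\max(f,t)$ on $L$ and $g=\min(f,t)$ on $R$. By Proposition 10.1,
$$\mu(A)\int_A|f-g|\,d\mu=\varepsilon .$$
Every value of $g$ on $L$ is at least every value of $g$ on $R$. The rearrangement of $g|_A$ is therefore that of $g|_L$ followed by that of $g|_R$. Proposition 10.5 and Lemma 11, with $c=\mu(L)$, give
$$\Phi_k^g(A)\le\Phi_1^g(A)+\max_{(i,j)\in I_k}\{\Phi_i^g(L)+\Phi_j^g(R)\}.$$

Now replace $g$ by $f$, using Proposition 10.4. The left side changes by at most $\varepsilon$, and so does $\Phi_1^g(A)$. The maximum changes by at most
$$\mu(L)\int_L|f-g|\,d\mu+\mu(R)\int_R|f-g|\,d\mu\le\varepsilon .$$
Since $\Phi_1^f(A)=w(A)+\varepsilon$, the result follows. ∎

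### Proof of Proposition 4

Let $\kappa(0)=0$ and $\kappa(k)=2k-1$ for $k\ge1$. Every $(i,j)\in I_k$ satisfies
$$\kappa(i)+\kappa(j)+1\le\kappa(k).$$
Define $H(A)=\sup_{k\ge0}\{\Phi_k(A)-\lambda\kappa(k)\}$, which is nonnegative. At an internal node, Proposition 3 gives, for every $k\ge1$,
$$\Phi_k(A)-\lambda\kappa(k)\le w(A)+4\varepsilon(A)-\lambda+H(L)+H(R).$$
Including $k=0$, we obtain
$$H(A)\le\big(w(A)+4\varepsilon(A)-\lambda\big)_++H(L)+H(R).\tag{4}$$
At a leaf, $H(A)\le2(\Phi_1(A)-\lambda)_+$. Indeed, the terms $k\le1$ clearly obey this bound, and for $k\ge2$ we have $\Phi_k\le2\Phi_1$ and $\kappa(k)\ge2$. Applying (4) from the root down to the leaves proves the claim. ∎

### Proof of Theorem 5

Put $k=N-1$.

**Upper bounds.** Let $\lambda\ge0$ be the smallest gain among the $M-1$ splits of $T_M$. Let $T'$ be the tree just before a split with this gain was made. By the best-first rule, every leaf of $T'$ has $\Phi_1\le\lambda$. Every internal node of $T_M$ has $w\ge\lambda$ and $\varepsilon=0$. Proposition 4, applied to $T'$, yields
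$$\Phi_k(\mathcal X)\le(2k-1)\lambda+\sum_{A\text{ internal in }T'}(w(A)-\lambda)\le(2k-M)\lambda+\sum_{A\text{ internal in }T_M}w(A).$$
Since $M\ge2k$, the first assertion follows from (2).

For the second, note that $i,j\le k-1$ for all $(i,j)\in I_k$. An exact split therefore satisfies $\Phi_k(A)\le w(A)+\Phi_{k-1}(L)+\Phi_{k-1}(R)$. By induction, the gains of $T^{(k)}$ sum to at least $\Phi_k(\mathcal X)$. Further exact splits have nonnegative gain.

**Lower bounds.** Let $q_1=q_2=1$ and $q_j=2(q_1+\dots+q_{j-1})$ for $3\le j\le k$. Put $Q=\sum_jq_j$ and fix $\tau\in(0,1/4)$. Take $X$ uniform on $[0,1]$. Choose $\eta$ so that $Z=k\eta(X)$ takes each of the two values $j-1+\tau$ and $j-\tau$ with probability $q_j/(2Q)$, for $j=1,\dots,k$.

Let $B_j=\{j-1<Z<j\}$ and $U_j=B_1\cup\dots\cup B_j$. The mean of $Z$ over $B_j$ is $j-\frac12$. For $j\ge2$, its mean over $U_j$ is $j-1$. This is clear for $j=2$, and follows by induction from
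$$\tfrac13(j-2)+\tfrac23\big(j-\tfrac12\big)=j-1 .$$
Up to null sets, the only exact split of $U_j$ is therefore $(B_j,U_{j-1})$.

To split all of $B_1,\dots,B_k$, a tree with exact splits must first split $U_k,\dots,U_2$. It then has at least $2k-1$ internal nodes and depth at least $k$. But $T_{2N-3}$ has $2k-2$ internal nodes, and $T^{(N-2)}$ has depth $k-1$. In either tree, some $B_j$ thus lies in a single leaf. Iterating the first inequality of Proposition 10.3 gives
$$2\big(\mathrm{AUC}^*-\mathrm{AUC}(T)\big)\ge\Phi_\infty(B_j)\ge\frac{1-2\tau}{4Q^2\,k\,p(1-p)} .$$

On the other hand, rounding $Z$ to the nearest integer gives a scoring function with $N$ values. It reverses no pair, and it ties only points whose values of $Z$ differ by at most $2\tau$. Hence
$$2\big(\mathrm{AUC}^*-\mathrm{AUC}_N^*\big)\le\frac{2\tau}{k\,p(1-p)} .$$
It remains to choose $\tau$ so that $(1-2\tau)/(8Q^2\tau)>r$. ∎

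### Proof of Theorem 6

**Uniform deviations.** Every node is an intersection of $D$ sets, each belonging to $\mathcal C$ or having its complement in $\mathcal C$. (Shorter intersections are padded with $\mathcal X$.) By Sauer's lemma, the class of such intersections has shatter coefficient at most $(2n+2)^{DV}$ on $n$ points.

The Vapnik–Chervonenkis inequality [14, Thm. 12.5] states that, for $m$ independent observations and shatter coefficient $S$, the uniform deviation exceeds $x$ with probability at most $8Se^{-mx^2/32}$. Apply it to each of the two samples. With probability at least $1-\delta$, both $|\hat\alpha-\alpha|$ and $|\hat\beta-\beta|$ are at most $\Delta$ on all these intersections. We work on this event.

**Errors at one node.** Write $b=b(\mathcal C)$ and $u(A)=\Delta\,(\hat\alpha(A)+\beta(A))$. Then $u$ is a measure of total mass $2\Delta$. For a candidate split $(L,R)$ of a node $A$ of depth less than $D$,
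$$|\hat\beta(L)\hat\alpha(R)-\beta(L)\alpha(R)|\le\Delta\,\big(\hat\alpha(R)+\beta(L)\big).$$
Adding the same bound with $L$ and $R$ exchanged gives $|\hat\Lambda(L,R)-\Lambda(L,R)|\le u(A)$.

Let $\hat w(A)=\max_{C\in\mathcal C}\hat\Lambda(A\cap C,A\setminus C)$. It is nonnegative because $\emptyset\in\mathcal C$. By Proposition 10.1, the infimum of the defects of the candidate splits is at most $b\mu(A)$. Consequently
$$\Phi_1(A)\le\hat w(A)+u(A)+b\mu(A).\tag{5}$$
At an internal node, it follows that
$$|w(A)-\hat w(A)|\le u(A),\qquad\varepsilon(A)\le2u(A)+b\mu(A).\tag{6}$$

**Choice of $\lambda$.** Suppose that $\hat T_M$ has $M$ leaves. Let $\lambda$ be the smallest value of $\hat w$ among its internal nodes, and let $T'$ be the tree just before a split with this value was made. If instead $\hat T_M$ has fewer than $M$ leaves, it is complete of depth $D$, and we take $\lambda=0$ and $T'=\hat T_M$.

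In both cases, $\hat w\ge\lambda$ at the internal nodes of $\hat T_M$, and $\hat w\le\lambda$ at the leaves of $T'$ of depth less than $D$. Nodes of equal depth are disjoint, so $u$ sums to at most $2D\Delta$ over the internal nodes, and $\mu$ to at most $D$. With $k=N-1$, equations (2) and (6) give
$$(2k-1)\lambda+\sum_{A\text{ internal in }T'}(\hat w(A)-\lambda)\le\sum_{A\text{ internal in }\hat T_M}\hat w(A)\le2\,\mathrm{AUC}(\hat T_M)-1+2D\Delta .\tag{7}$$

**Summation.** Apply Proposition 4 to $T'$. There are three kinds of nodes.

- By (6), an internal node contributes at most $\hat w(A)-\lambda+9u(A)+4b\mu(A)$. The last two terms sum to at most $18D\Delta+4Db$.
- By (5), the leaves of depth less than $D$ contribute at most $4\Delta+2b$ in total.
- Let $\sigma_d$ be the sum of $\Phi_\infty$ over the nodes of depth $d$. Then $\sigma_0\le1$, and Proposition 10.3 with (6) gives $\sigma_{d+1}\le\sigma_d/2+4\Delta+b$. The leaves of depth $D$ thus contribute at most $2\sigma_D\le2^{1-D}+16\Delta+4b$.

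Together with (7), these bounds give
$$2\,\mathrm{AUC}_N^*-1\le2\,\mathrm{AUC}(\hat T_M)-1+20(D+1)\Delta+(4D+6)b+2^{1-D},$$
which is the claim. ∎

### Proof of Theorem 7

**Part (i).** For $i<j$, put
$$W_{ij}=K(i-1,j)-K(i,j)-K(i-1,j-1)+K(i,j-1).$$
These weights are nonnegative by (3). Telescoping shows that
$$K(l,m)=\sum_{l<i\le m}K(i-1,i)+\sum_{l<i<j\le m}W_{ij}.$$
The cost of a segmentation is therefore $K(0,n)$ minus the weight of the pairs it separates. The case $2N-2\ge n$ follows at once.

Otherwise, let $k=N-1$ and let $\lambda$ be the smallest gain among the first $2k-1$ greedy cuts. Consider the tree of blocks just before such a cut, and set $H(J)=\sup_{l\ge0}\{\Psi_l(J)-\lambda\kappa(l)\}$. At a leaf, $\Psi_l\le l\Psi_1\le\lambda\kappa(l)$, so $H=0$. At an internal node, the gain is $\Psi_1(J)\ge\lambda$, and Lemma 11 gives
$$H(J)\le\Psi_1(J)-\lambda+H(J^-)+H(J^+).$$
At the root, $\Psi_k-(2k-1)\lambda$ is thus at most the sum of (gain $-\lambda$) over the cuts of this tree. Extending the sum to all $2k-1$ cuts can only increase it. Their total gain is therefore at least $\Psi_k$.

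**Part (ii).** Put $\delta=(2-\rho)/2$. Choose $l_0$ such that $2^l+1\ge N_0$ and $\rho(2^l+1)\le(2-\delta)2^l$ for all $l\ge l_0$. Let $n=2^m$ with $m\ge l_0+2+2/\delta$.

Say that a cut $c\in\{1,\dots,n-1\}$ has *level* $l$ if it is an odd multiple of $h_l=2^{m-l-1}$. There are $2^l$ such cuts. For each cut $c$ of level $l\le m-2$, create two pairs of level $l$,
$$(c-h_l+1,\ c+1)\quad\text{and}\quad(c,\ c+h_l),$$
each of weight $n^{-l}$. Let the cost of a block be the total weight of the pairs it contains. This cost satisfies (3).

The cuts of level $l$ separate every pair of level at most $l$. Indeed, the two pairs created by a cut $c$ of lower level are separated by $c-h_l$ and $c+h_l$. There are fewer than $n$ pairs in all, so the best cost with $2^l+1$ blocks is less than $n^{-l}$.

Suppose that a sequence $(S_N)$ as in the statement exists. For $l_0\le l\le m-2$, let $G_l$ be the set of cuts of $S_{2^l+1}$. These sets increase with $l$, and $|G_l|\le(2-\delta)2^l$. By the preceding paragraph, $G_l$ must separate all $2^{l+1}$ pairs of level $l$.

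A cut separates two of these pairs if its level is $l$, none if its level is lower, and one otherwise. Let $P_l$ be the number of cuts in $G_l$ of level at most $l$. For $l>l_0$, at least $P_{l-1}$ of them have level below $l$, by nestedness. Hence
$$2^{l+1}\le|G_l|+P_l-2P_{l-1},\qquad\text{so that}\qquad 2^{-l}P_l\ge2^{-(l-1)}P_{l-1}+\delta .$$
By the choice of $m$, we reach $2^{-l}P_l\ge2$ at $l=m-2$. This is impossible, since only $2^{l+1}-1$ cuts have level at most $l$. ∎

### Proof of Proposition 8

Fix $\tau\in(0,1)$. Let $X$ be uniform on $(0,1)$ given $Y=-1$, and let it have distribution function $x^\tau$ given $Y=+1$. Then $\mathrm{ROC}^*(x)=x^\tau$.

An exact split of $(0,a)$ occurs where the tangent is parallel to the chord, that is, at $a\tau^{1/(1-\tau)}$. The leftmost leaf is therefore $(0,a_d)$ for some $d\le D$, where $a_d=\tau^{d/(1-\tau)}$. At $a_{d+1}$, the curve exceeds the chord of this leaf by $(1-\tau)a_{d+1}^{\tau}$, which tends to $1$ as $\tau\to0$. In contrast, knots at the heights $1/N,\dots,(N-1)/N$ give $d_\infty\le1/N$. ∎

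### Proof of Proposition 9

Parametrize the curve by $v=\log(1+(\theta-1)x)\in[0,h]$, where $h=\log\theta$. Then $\mathrm{ROC}^*=\frac{\theta}{\theta-1}(1-e^{-v})$. By direct integration, the area between an arc of $v$-length $\ell$ and its chord is
$$\frac{\theta}{(\theta-1)^2}\,\psi(\ell),\qquad\psi(\ell)=\sinh\ell-\ell .$$
We omit the constant factor. By Proposition 10.5, optimal knots lie on the curve. As $\psi$ is strictly convex, the best $N$-level deficit is $N\psi(h/N)$, and each best-first step halves a longest arc.

For (i), we have $2N-3=2^{j+1}-1$, so one arc of $T_{2N-3}$ still has length $h/(N-1)$. The ratio is at least $\psi(h/(N-1))/(N\psi(h/N))$, which tends to infinity with $h$.

For (ii), we use the argument of de Bruijn and Erdős [15]. Let $h\gamma_M$ be the length of the longest arc after $M-1$ knots. At least one of the $i$ longest arcs at that stage survives the next $i-1$ insertions. The $i$-th longest arc thus has length at most $h\gamma_{M+i-1}$, and summing over $i$ gives
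$$\gamma_M+\dots+\gamma_{2M-1}\ge1 .\tag{8}$$
Since $\rho\log2<1$, we can fix $M$ such that $\lfloor M/\rho\rfloor\ge N_0$ and $\sum_{i=M}^{2M-1}1/\lfloor i/\rho\rfloor<1$. A sequence as in the statement would satisfy $\psi(h\gamma_i)\le N\psi(h/N)$ with $N=\lfloor i/\rho\rfloor$, for each of these $i$. This forces $\gamma_i\le1/\lfloor i/\rho\rfloor+o(1)$ as $h\to\infty$, which contradicts (8) for large $\theta$. ∎

## REFERENCES

[1] S. Clémençon and N. Vayatis, "Tree-based ranking methods," *IEEE Transactions on Information Theory*, vol. 55, 2009. Statement numbers refer to the preprint.

[2] S. Clémençon, M. Depecker, and N. Vayatis, "Adaptive partitioning schemes for bipartite ranking," *Machine Learning*, vol. 83, 2011.

[3] S. Clémençon and N. Vayatis, "Overlaying classifiers: a practical approach to optimal scoring," *Constructive Approximation*, vol. 32, 2010.

[4] S. Clémençon and S. Robbiano, "Minimax learning rates for bipartite ranking and plug-in rules," in *Proceedings of ICML*, 2011.

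[5] G. Rote, "The convergence rate of the sandwich algorithm for approximating convex functions," *Computing*, vol. 48, 1992.

[6] C. Daskalakis, I. Diakonikolas, and M. Yannakakis, "How good is the chord algorithm?" *SIAM Journal on Computing*, vol. 45, 2016.

[7] G. Nemhauser, L. Wolsey, and M. Fisher, "An analysis of approximations for maximizing submodular set functions I," *Mathematical Programming*, vol. 14, 1978.

[8] M. Chrobak, C. Kenyon, J. Noga, and N. Young, "Incremental medians via online bidding," *Algorithmica*, vol. 50, 2008.

[9] K. Edwards, S. Griffiths, and W. S. Kennedy, "Partial interval set cover: trade-offs between scalability and optimality," in *Proceedings of APPROX*, 2013.

[10] S. Har-Peled and J. Cheng, "On competitive permutations for set cover by intervals," arXiv:2110.14528, 2021.

[11] P. Damaschke, "Refined algorithms for hitting many intervals," *Information Processing Letters*, vol. 118, 2017.

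[12] D. McClure and R. Vitale, "Polygonal approximation of plane convex bodies," *Journal of Mathematical Analysis and Applications*, vol. 51, 1975.

[13] A. Grønlund, K. G. Larsen, A. Mathiasen, J. S. Nielsen, S. Schneider, and M. Song, "Fast exact k-means, k-medians and Bregman divergence clustering in 1D," arXiv:1701.07204, 2017.

[14] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[15] N. G. de Bruijn and P. Erdős, "Sequences of points on a circle," *Proceedings of the Koninklijke Nederlandse Akademie van Wetenschappen*, vol. 52, 1949.
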